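# The cost of coherence for reference priors in increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much information is lost when the priors for a sequence of models of increasing dimension $p$ must be the marginals of a single prior. We treat exponential families on a ball of fixed radius over which the Fisher information varies by a bounded factor, and multinomial models on arbitrary nested partitions. Under a growth condition, which is $p\log^2p=O(n)$ for nested partitions, a series test characterizes the attainable losses in Shannon mutual information. The loss per parameter always tends to infinity. If $p$ at most doubles from one sample size to the next, the smallest attainable upper limit of the loss divided by $p\log\log p$ is $1/2$. For nested partitions observed at a random resolution satisfying a moment condition, the unique reference prior is an explicit Pólya tree. For dyadic partitions, we find all priors that are admissible for the large-sample loss. Each is concentrated on singular continuous distributions.

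**AMS subject classifications:** Primary 62F15; secondary 62B10, 62C15.

**Keywords and phrases:** Reference prior, mutual information, increasing dimension, Pólya tree, admissibility.

## 1. Introduction

The Shannon mutual information (SMI) between a parameter with prior $\Pi$ and $n$ independent observations from $P_\theta$ is
$$I(\Pi)=\int D(P_\theta^n\|Q_\Pi)\,\Pi(d\theta),\qquad Q_\Pi=\int P^n_\theta\,\Pi(d\theta),$$
where $D$ is relative entropy. Lindley (1956) used it to measure what an experiment teaches, and Bernardo (1979) defined reference priors by maximizing it as $n\to\infty$. In regular models of fixed dimension the maximizer is Jeffreys' prior; see Clarke and Barron (1994) and, for the full multinomial simplex, Xie and Barron (1997).

Clarke and Ghosal (2010) extended this theory to exponential families whose dimension $p=p_n$ grows with $n$. Their normal, Dirichlet and multinomial examples allow $p$ almost as large as $n^{1/3}$, $n^{1/6}$ and $n^{1/9}$. The underlying posterior approximations have since been sharpened considerably; see Spokoiny (2013), Katsevich (2024) and Katsevich and Katsevich (2026). Mourtada (2023) determined the minimax redundancy of arbitrary Gaussian location models up to constant factors.

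Clarke and Ghosal place their work between parametric and nonparametric prior selection. However, they choose a new prior in each dimension and do not link these priors to one another. To reach the nonparametric case, one would like a single prior on the infinite dimensional parameter whose marginals are nearly reference priors at every large stage. We call a prior on the infinite dimensional parameter *coherent*, and ask how close its marginals can come to maximizing the SMI.

The answer is the same in two settings. The first consists of exponential families on a ball of fixed radius over which the Fisher information varies by a bounded factor. The second consists of multinomial models on nested partitions. Under a mild restriction on $p_n$, every coherent prior loses an unbounded amount of information per parameter, and a series test decides which losses are attainable. When $p_{n+1}\le2p_n$, the critical loss is $\frac12p\log\log p$. So the results of Clarke and Ghosal cannot be made coherent, however slowly $p_n$ tends to infinity, even if their $o(1)$ error is relaxed to $O(p)$.

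For nested partitions we also solve the optimization problem that remains. If the resolution of the data is random and satisfies a moment condition, Bernardo's criterion has a unique solution, and it is a Pólya tree. For dyadic partitions, the priors whose large-sample losses cannot be improved at all levels at once are exactly the symmetric Pólya trees with parameters
$$\tfrac12\le a_l\le 2a_{l+1},\qquad \sum_l 1/a_l=\infty .$$
This excludes the Dirichlet process, the customary choice $a_l=l^2$ of Lavine (1992), and every prior on densities.

That fixed symmetric Dirichlet priors are inconsistent under refinement of cells is an old observation; see Perks (1947) and Walley (1996). Ghosal, Ghosh and Ramamoorthi (1997) proposed nonparametric objective priors based on packing numbers. The closest analog of our lower bound is nonparametric superefficiency, studied by Brown, Low and Zhao (1997) and, with information theoretic methods, by Barron and Hengartner (1998). Berger, Bernardo and Sun (2015) note that a geometric mean of priors minimizes their average relative entropy, a fact we apply to one split at a time. Watson, Nieto-Barajas and Holmes (2017) questioned $a_l=l^2$ because its draws lie close to the centering distribution. To our knowledge, the series test and the two characterizations of Pólya trees are new.

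Section 2 gives the assumptions, Section 3 the results, and Section 4 examples. Section 5 is a discussion. Appendices A and B contain the longer proofs, and Appendix C collects three lemmas.

We write $h$ for differential entropy, with $h=-\infty$ when there is no density, and $\Psi$ for the digamma function. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The constant $C$ may change from line to line. It depends only on the constants in the assumptions of Section 2.

## 2. Setting and assumptions

**Setting E: [Exponential families on a ball]**

At stage $p\ge2$, the observations have density $\exp[x^T\theta-\psi_p(\theta)]$ with $\theta\in B_p=\{\theta\in\mathbb R^p:\|\theta\|\le M\}$. The radius $M$ is fixed, as in Theorem 3.2 of Clarke and Ghosal (2010), and $B_p$ lies in the interior of the natural parameter space. A coherent prior $\Pi$ is the law of a sequence $(\theta_j)$ with $\sum_j\theta_j^2\le M^2$, and $\Pi_p$ is the law of its first $p$ terms. In this setting we always assume the following.

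**Condition F: [Comparable Fisher information]** There are $\kappa\geq 1$ and positive definite matrices $F_p$ such that $\kappa^{-1}F_p\le\psi_p''(\theta)\le\kappa F_p$ for all $p$ and all $\theta\in B_p$.

**Setting N: [Nested partitions]**

Let $\mathcal P_0$ be the trivial partition of a sample space. For $j\ge1$, obtain $\mathcal P_j$ by splitting one cell $A_j$ of $\mathcal P_{j-1}$ into nonempty sets $A_j'$ and $A_j''$. The sequence of splits is fixed but arbitrary. At stage $p$ we record the cell of $\mathcal P_p$ containing each observation, so the model is the full multinomial on $p+1$ cells.

The cell probabilities $P(A)$ are determined by the fractions $V_j=P(A_j'\mid A_j)$. A coherent prior $\Pi$ is any law of $(V_j)$ on $[0,1]^{\mathbb N}$, and $\Pi_p$ is the law of the first $p$ fractions. Every random probability measure induces a coherent prior. In this setting, $F_p$ denotes the identity matrix.

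In both settings, let $I_{n,p}(\Pi)$ be the SMI at stage $p$ under $\Pi_p$. Let $I^*_{n,p}$ be the supremum of the SMI over all priors for that stage. Define
$$L_{n,p}(\Pi)=I^*_{n,p}-I_{n,p}(\Pi),\qquad \epsilon_{n,p}=\|F_p^{-1}\|/n .$$
We call $L_{n,p}$ the *loss*. When $p$ grows with $n$, we use one more condition.

**Condition G: [Growth of dimension]** $p_n\to\infty$ and $p_n(\log p_n)^2\epsilon_{n,p_n}=O(1)$.

In Setting E, this bound follows from Condition (BF2) of Clarke and Ghosal (2010) whenever their Lipschitz constants $K_n$ are at least one.

Finally, for a positive sequence $\delta$ with $\sum_j\delta_j=1$, define a coherent prior $\Pi^\delta$ as follows. In Setting E, the $\theta_j$ are independent and uniform on $[-M\sqrt{\delta_j},M\sqrt{\delta_j}]$. In Setting N, $\Pi^\delta$ is the Pólya tree with independent fractions
$$V_j\sim\mathrm{Beta}\Big(\frac12+\frac{R(A_j')}{2\delta_j},\ \frac12+\frac{R(A_j'')}{2\delta_j}\Big),\qquad R(A)=\sum_{i:A_i\subseteq A}\delta_i. \tag{2.1}$$

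## 3. Statements of results

### 3.1. The size of the loss

Our first result says that a coherent prior has a finite budget to divide among the coordinates, and that every division can be realized.

**Theorem 3.1.** *In Setting E under Condition F, and in Setting N, the following hold.*

*(a) For every coherent prior $\Pi$, there are $\delta_j\ge0$ with $\sum_j\delta_j\le1$ such that, for all $n$ and $p$,*
$$I_{n,p}(\Pi)\le\frac12\log\det(nF_p)+\frac12\sum_{j\le p}\log(\delta_j+\epsilon_{n,p})+Cp.$$

*(b) For every positive sequence $\delta$ with $\sum_j\delta_j=1$, and all $n$ and $p$,*
$$I_{n,p}(\Pi^\delta)\ge\frac12\log\det(nF_p)+\frac12\sum_{j\le p}\log\delta_j-Cp.$$

*The constant $C$ depends only on $\kappa$ and $M$ in Setting E, and is absolute in Setting N.*

The proof is in Appendix A. It also shows that Jeffreys' prior, chosen afresh at each stage, has loss $O(p_n)$ under Condition G. Coherent priors do worse.

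**Theorem 3.2.** *In either setting of Theorem 3.1, assume Condition G. Given real numbers $\ell_n$, put*
$$v_k=\max\{e^{-2\ell_n}:2^k\le p_n<2^{k+1}\},$$
*with $\max\emptyset=0$. There is a coherent prior with $L_{n,p_n}(\Pi)\le p_n\ell_n$ for all large $n$ if and only if $\sum_kv_k<\infty$.*

**Corollary 3.3.** *Assume the conditions of Theorem 3.2, and write $p=p_n$.*

*(i) For every coherent prior $\Pi$, we have $L_{n,p}(\Pi)/p\to\infty$. Moreover, there is a coherent prior $\tilde\Pi$ with $\{I_{n,p}(\tilde\Pi)-I_{n,p}(\Pi)\}/p\to\infty$.*

*(ii) Suppose also that $p_{n+1}\le2p_n$. There is a coherent prior with*
$$L_{n,p}(\Pi)\le\frac p2\big(\log\log p+c\log\log\log p\big)\quad\text{for all large }n$$
*if and only if $c>1$.*

*Proof of Theorem 3.2.* Write $p=p_n$ and $\epsilon=\epsilon_{n,p}$. Any prior for stage $p$ extends to a coherent prior by appending zeros. So Theorem 3.1(a), concavity of the logarithm and $p\epsilon=O(1)$ bound $I^*_{n,p}$ from above. Part (b), with $\delta_j=1/(2p)$ for $j\le p$, bounds it from below. Together they give
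$$I^*_{n,p}=\tfrac12\log\det(nF_p)-\tfrac p2\log p+O(p).\tag{3.1}$$

For necessity, we use the classical argument for Carleman's inequality. Take $\delta$ from part (a). By (3.1), the bound $(p!)^{1/p}\ge p/e$, and the arithmetic-geometric mean inequality,
$$e^{-2L_{n,p}(\Pi)/p}\le \frac{Cp}{(p!)^{1/p}}\prod_{j\le p}\{j(\delta_j+\epsilon)\}^{1/p}\le C\Big(\frac1p\sum_{j\le p}j\delta_j+p\epsilon\Big).\tag{3.2}$$
Hence, for large $k$,
$$v_k\le C2^{-k}\sum_{j<2^{k+1}}j\delta_j+Ck^{-2}.$$
This is summable because $\sum_{k:2^{k+1}>j}2^{-k}\le4/j$.

For sufficiency, choose positive $\omega_k\to\infty$ with $\sum_k\omega_kv_k<\infty$. Put
$$u_k=\omega_kv_k+2^{-k},\qquad U=\sum_ku_k,\qquad\delta_j=\frac1U\sum_{k:\,2^{k+1}\ge j}\frac{u_k}{2^{k+1}}.$$
Then $\sum_j\delta_j=1$. If $2^k\le p<2^{k+1}$, then $\delta_j\ge\omega_ke^{-2\ell_n}/(2Up)$ for all $j\le p$. Part (b) and (3.1) give
$$L_{n,p}(\Pi^\delta)/p\le\ell_n+\tfrac12\log(2U/\omega_k)+C,$$
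which is at most $\ell_n$ for large $n$. □

*Proof of Corollary 3.3.* For (i), take $\ell_n=L_{n,p}(\Pi)/p$. Then $\sum_k v_k<\infty$, so $\ell_n\to\infty$. With $\omega_k$ as above and $k=\lfloor\log_2p_n\rfloor$, the sequence $\ell_n-\frac12\log\omega_k$ also passes the test. This yields $\tilde\Pi$.

In (ii), $p_n$ visits all but finitely many of the ranges $[2^k,2^{k+1})$, and $v_k$ is of exact order $k^{-1}(\log k)^{-c}$. □

### 3.2. Optimal priors for nested partitions

In Setting N, let $J_p$ be Jeffreys' prior, under which the cell probabilities are Dirichlet$(\frac12,\dots,\frac12)$. Lemma 6.1 shows that, for fixed $p$ and every $\Pi$,
$$\lim_{n\to\infty}L_{n,p}(\Pi)=D_p(\Pi):=D(\Pi_p\|J_p).$$

Suppose the stage $p$ is drawn from a known distribution $\lambda$, independently of the parameter, and is observed. The SMI of this experiment is $\sum_p\lambda_pI_{n,p}(\Pi)$. Its parameter is infinite dimensional when $\lambda$ has unbounded support.

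**Theorem 3.4.** *In Setting N, let $\lambda$ be a distribution on the positive integers with unbounded support and $\sum_p\lambda_p\,p\log\log(p+2)<\infty$. Put $\delta_j=\sum_{p\ge j}\lambda_p\big/\sum_pp\lambda_p$. Then, for every coherent prior $\Pi$,*
$$\lim_{n\to\infty}\sum_p\lambda_p\{I_{n,p}(\Pi^\delta)-I_{n,p}(\Pi)\}=\sum_p\lambda_pD(\Pi_p\|\Pi_p^\delta).$$
*The limit is positive, possibly infinite, unless $\Pi=\Pi^\delta$. In this sense the Pólya tree (2.1) is the unique reference prior.*

We can also compare priors without weighting the stages. Split the dyadic subintervals of $[0,1)$ level by level, so that stage $2^k-1$ is the histogram with $2^k$ equal bins. Say that $\tilde\Pi$ *dominates* $\Pi$ if $D_{2^k-1}(\tilde\Pi)\le D_{2^k-1}(\Pi)$ for all $k\ge1$, with strict inequality for some $k$. A coherent prior is *admissible* if no coherent prior dominates it.

Let $\mathrm{PT}(a)$ be the prior under which all fractions are independent and the $2^{l-1}$ fractions at level $l$ are Beta$(a_l,a_l)$.

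**Theorem 3.5.** *For dyadic partitions, a coherent prior is admissible if and only if it equals $\mathrm{PT}(a)$ with*
$$\tfrac12\le a_l\le2a_{l+1}\ \text{ for all } l,\qquad\sum_l1/a_l=\infty.\tag{3.3}$$
*Under such a prior, $P$ almost surely extends to a nonatomic Borel probability measure that is singular with respect to Lebesgue measure.*

Kraft (1964) showed that $\sum_l1/a_l<\infty$ makes the draws of a Pólya tree absolutely continuous. Admissibility requires this condition to fail. Theorems 3.4 and 3.5 are proved in Appendix B.

## 4. Examples

### 4.1. Independent normal model

For $N(\theta,I_p)$, Condition F holds with $F_p=I_p$ and $\kappa=1$. So Theorem 3.2 applies whenever $p\to\infty$ and $p\log^2p=O(n)$.

### 4.2. Multinomial model

First consider the natural parametrization, with $\theta\in B_p$. Each cell probability is within a factor $e^{2M}$ of $1/(p+1)$. Since $\mathrm{Var}(u^TX)=\min_c\mathrm E(u^TX-c)^2$, Condition F holds with $F_p=\psi_p''(0)$ and $\kappa=e^{2M}$. Here $\|F_p^{-1}\|=(p+1)^2$, so Condition G requires $p^3\log^2p=O(n)$. On the full simplex, with stages linked by refinement, it requires only $p\log^2p=O(n)$.

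For a countable alphabet, take $A_j=\{j,j+1,\dots\}$ and $A_j'=\{j\}$. Given $t>0$, let
$$\delta_j=\frac{2t}{(2t+j-1)(2t+j)},\qquad\lambda_p=\frac{\delta_p-\delta_{p+1}}{\delta_1}=O(p^{-3}).$$
Then (2.1) becomes $V_j\sim\mathrm{Beta}(\frac12,t+\frac j2)$. Thus the stick-breaking law of Pitman and Yor (1997), with discount $\frac12$ and strength $t$, is a reference prior in the sense of Theorem 3.4.

For dyadic partitions, formulas (7.2) and (7.4) give the following losses at $p=2^k-1$. Here $c$ and $\alpha$ are positive constants.

| $a_l$ | $D_p(\mathrm{PT}(a))$ | Admissible |
|---|---|---|
| $c2^{-l}$ (Dirichlet process) | of order $p^2$ | no |
| $c$ | of order $p\log p$ | iff $c\ge\frac12$ |
| $cl$ | $(\frac12+\frac1{8c})p\log\log p+O(p)$ | iff $c\ge\frac12$ |
| $l\log(l+1)$ | $\frac12p\log\log p+\frac58p\log\log\log p+O(p)$ | yes |
| $cl^2$ | $p\log\log p+O(p)$ | no |
| $c2^{2\alpha l}$ | $\alpha p\log p+O(p)$ | no |

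Letting $n\to\infty$ in (3.2) with $p$ fixed shows that the lower bounds of Section 3.1 also hold for $D_p$. So $a_l=l\log(l+1)$ is admissible and has the optimal leading constant. To first order, the customary $a_l=cl^2$ loses twice as much.

### 4.3. Dirichlet model

Let the Dirichlet parameters be $\alpha_j=1+\theta_j$, with $M<1$, and let $\alpha_+$ be their sum. Then
$$\psi_p''=\mathrm{diag}\{\Psi'(\alpha_j)\}-\Psi'(\alpha_+)11^T\le\Psi'(1-M)I_p.$$
By the Cauchy–Schwarz inequality, $\psi_p''\ge b\,\mathrm{diag}\{\Psi'(\alpha_j)\}$, where $b=1-\Psi'(\alpha_+)\sum_j1/\Psi'(\alpha_j)$.

For $x\le2$ we have $\Psi'(x)\ge1/x+1/(2x^2)\ge5/(4x)$. Also $\alpha_+\ge p-\sqrt p$, and $\Psi'(\alpha_+)\le1/(\alpha_+-\frac12)$ by Lemma 8.2. Thus $b\ge1/10$ for large $p$, and compactness covers the remaining $p\ge2$. Condition F therefore holds with $F_p=I_p$, and Theorem 3.2 applies whenever $p\to\infty$ and $p\log^2p=O(n)$.

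## 5. Discussion

At a single stage, the maximal SMI equals the minimax redundancy. Coherence separates these two criteria. Take any prior for each stage, extend it to a coherent prior, and mix the extensions with weights $1/\{p(p+1)\}$. This familiar coding device raises the worst-case redundancy at stage $p$ by at most $\log\{p(p+1)\}$. By Corollary 3.3, the same mixture falls short of the maximal SMI by more than any multiple of $p$.

The geometry of the parameter sets matters. For the normal model on cubes $[-M,M]^p$, Jeffreys' priors are already coherent. The loss found here comes from a quantity that all stages must share: squared length in Setting E, and Hellinger affinity with the mean measure in Setting N.

Theorem 3.4 supplies priors that cannot be improved at all stages for any sequence of partitions. We have found the complete list of admissible priors only in the dyadic case.

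## 6. Appendix A: Proof of Theorem 3.1

### 6.1. Setting E

Write $F=F_p$, $\epsilon=\epsilon_{n,p}$ and $\|v\|_F^2=v^TFv$. Taylor's theorem gives $D(P_\theta\|P_{\theta'})\le\frac\kappa2\|\theta-\theta'\|_F^2$ on $B_p$.

*Part (a).* Put $\delta_j=\mathrm E\theta_j^2/M^2$ and $S=\mathrm{diag}(M^2\delta_j+\epsilon)_{j\le p}$. Let $T$ be the projection onto $B_p$ in the norm $\|\cdot\|_F$, which is a contraction. Let $Q$ be the mixture of $P^n_{T\xi}$ over $\xi\sim N(0,S)$. Lemma 8.1(B), with $H=N(\theta,(nF)^{-1})$, gives
$$D(P_\theta^n\|Q)\le\frac{\kappa p}2+\frac12\Big[\log\det(nFS)+\mathrm{tr}\{S^{-1}(nF)^{-1}\}+\theta^TS^{-1}\theta-p\Big].$$
The diagonal entries of $(nF)^{-1}$ are at most $\epsilon$. So the last three terms in the bracket have nonpositive total expectation under $\Pi_p$. Lemma 8.1(A) now gives (a).

*Part (b).* Let $\hat\theta$ maximize the likelihood on $B_p$. The first order condition gives $(\bar X-\psi_p'(\hat\theta))^T(\hat\theta-\theta)\ge0$. Hence
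$$\kappa^{-1}\|\hat\theta-\theta\|_F^2\le(\psi_p'(\hat\theta)-\psi_p'(\theta))^T(\hat\theta-\theta)\le(\bar X-\psi_p'(\theta))^T(\hat\theta-\theta).$$
The Cauchy–Schwarz inequality and Condition F yield $\mathrm E\|\hat\theta-\theta\|_F^2\le\kappa^3p/n$. Normal laws maximize entropy for a given second moment, so
$$I_{n,p}(\Pi)\ge h(\theta)-h(\theta-\hat\theta)\ge h(\Pi_p)+\tfrac12\log\det(nF)-\tfrac p2\log(2\pi e\kappa^3).\tag{6.1}$$
Since $h(\Pi_p^\delta)=\sum_{j\le p}\log(2M\sqrt{\delta_j})$, this proves (b). □

Jeffreys' density is at most $\kappa^p/\mathrm{vol}(B_p)$, so its entropy is at least $-\frac p2\log p-Cp$. By (6.1) and (3.1), its loss is $O(p)$ under Condition G.

### 6.2. Setting N, part (a)

From now on, write $V_j=\sin^2\phi_j$ with $\phi_j\in[0,\pi/2]$. Let $\nu(A)=\mathrm EP(A)$ be the mean measure, and let $\bar\phi_j$ be its angles, chosen arbitrarily when $\nu(A_j)=0$.

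The affinity $\rho_j=\sum_{A\in\mathcal P_j}\sqrt{P(A)\nu(A)}$ satisfies $\rho_0=1$ and
$$\rho_{j-1}-\rho_j=\sqrt{P(A_j)\nu(A_j)}\,\{1-\cos(\phi_j-\bar\phi_j)\}.$$
Put $W_j=\sqrt{P(A_j)\nu(A_j)}\,(\phi_j-\bar\phi_j)^2$ and $\delta_j=\mathrm EW_j/3$. Since $1-\cos x\ge x^2/3$ for $|x|\le\pi/2$, we have $\sum_j\delta_j\le1$.

Reveal the data one split at a time. Before step $j$, we know which observations lie in $A_j$. Let $m_j$ be their number. Step $j$ reveals which of them lie in $A_j'$. Given $P$ and the earlier steps, this is a string of $m_j$ independent Bernoulli$(V_j)$ variables.

Define a law $Q$ for the data by using, at step $j$, the law of Lemma 8.3 with $m=m_j$, $\bar\phi=\bar\phi_j$ and $t=t_j=1+n\delta_j$. Lemma 8.1(A) and the chain rule give
$$I_{n,p}(\Pi)\le\sum_{j\le p}\Big[\frac12\log t_j+\mathrm E\log\Big\{1+\frac{m_j(\phi_j-\bar\phi_j)^2}{t_j}\Big\}+C\Big].$$

The expectation vanishes if $\nu(A_j)=0$. Otherwise, Jensen's inequality given $P$ lets us replace $m_j$ by $nP(A_j)$. Using $1+xy\le(1+x)(1+y)$ and Jensen's inequality again, the expectation is at most
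$$\mathrm E\log\Big\{1+\sqrt{P(A_j)/\nu(A_j)}\Big\}+\mathrm E\log\{1+nW_j/t_j\}\le\log2+\log4 .$$
Thus $I_{n,p}(\Pi)\le\frac12\sum_{j\le p}\log(1+n\delta_j)+Cp$, which is (a). □

### 6.3. Setting N, part (b)

For a cell $A$ created by stage $p$, the number of cells of $\mathcal P_p$ inside it is
$$N_p(A)=1+\#\{i\le p:A_i\subseteq A\}.$$
By the gamma representation of the Dirichlet law, the fractions are independent under $J_p$, with
$$V_j\sim\beta_{jp}:=\mathrm{Beta}\big(N_p(A_j')/2,\ N_p(A_j'')/2\big).\tag{6.2}$$

The angle of a Beta$(x'+\frac12,x''+\frac12)$ variable has density
$$\frac{2\sin^{2x'}\phi\,\cos^{2x''}\phi}{B(x'+\frac12,x''+\frac12)}.\tag{6.3}$$
Now $\sqrt{P(A_i)}$ is the product of the sines and cosines along the path to $A_i$. So the joint density of the angles under $J_p$ is $Z_p^{-1}\prod_{i\le p}\sqrt{P(A_i)}$. The beta functions telescope to give
$$Z_p=\frac{\pi^{(p+1)/2}}{2^p\,\Gamma((p+1)/2)},\qquad\log Z_p=-\frac p2\log p+O(p).$$
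Consequently,
$$D_p(\Pi)=\log Z_p-h(\phi_1,\dots,\phi_p)-\frac12\sum_{j\le p}\mathrm E\log P(A_j).\tag{6.4}$$

The next lemma rests on standard calculations for the mixture of Krichevsky and Trofimov (1981).

**Lemma 6.1.** *For all $\Pi$, $n$ and $p$,*
$$I_{n,p}(\Pi)\ge\tfrac p2\log n+\log Z_p-D_p(\Pi)-Cp,\qquad L_{n,p}(\Pi)\le D_p(\Pi)+2p.$$
*For fixed $p$, $L_{n,p}(\Pi)\to D_p(\Pi)$ as $n\to\infty$.*

*Proof.* Let $Q_J$ be the mixture under $J_p$, and put $r(P)=D(P^n\|Q_J)$. Let $n_A$ be the cell counts and $\hat P$ the empirical distribution. With $\gamma$ as in Lemma 8.2, the Dirichlet integral gives
$$r(P)=\log(2^pZ_p)+\log\frac{\Gamma(n+\frac{p+1}2)}{\Gamma(n+\frac12)}-\gamma(n)+\sum_A\mathrm E\gamma(n_A)-n\mathrm ED(\hat P\|P).$$
The chi-square bound gives $0\le n\mathrm ED(\hat P\|P)\le p$. By Lemma 8.2, the range of $\gamma$ has length $\frac12\log2$, and the logarithm of the gamma ratio is at least $\frac p2\Psi(n+\frac12)\ge\frac p2\log n$. Therefore
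$$\sup r-\inf r\le2p,\qquad\inf r\ge\tfrac p2\log n+\log Z_p-Cp.$$

Lemma 8.1(A) gives $\inf r\le I^*_{n,p}\le\sup r$ and
$$I_{n,p}(\Pi)=\int r\,d\Pi_p-D(Q_\Pi\|Q_J).\tag{6.5}$$
Both inequalities follow because $D(Q_\Pi\|Q_J)\le D_p(\Pi)$.

Now fix $p$. Under either mixture, the law of $\hat P$ converges weakly to the prior law of $P$. Data processing and lower semicontinuity therefore give $D(Q_\Pi\|Q_J)\to D_p(\Pi)$. If this limit is infinite, (6.5) finishes the proof.

Otherwise, $\Pi_p$ is carried by the interior of the simplex. Xie and Barron (1997) show that $I^*_{n,p}$, and $r(P)$ at each interior point, both equal $\frac p2\log\frac n{2\pi e}+\log(2^pZ_p)+o(1)$. Bounded convergence in (6.5) gives the result. □

It remains to bound (6.4) for $\Pi^\delta$. Fix $j$, and put
$$x'=\frac{R(A_j')}{2\delta_j},\qquad x''=\frac{R(A_j'')}{2\delta_j},\qquad x=\frac{R(A_j)}{2\delta_j}=x'+x''+\frac12 .$$
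If $x'>0$, the monotonicity of $g$ in Lemma 8.2 gives
$$\mathrm E\log V_j=\Psi(x'+\tfrac12)-\Psi(x+\tfrac12)\ge\log\frac{x'}x=\log\frac{R(A_j')}{R(A_j)}.$$
The analogous bound holds for $1-V_j$. These bounds telescope along the path from $A_1$, where $R(A_1)=1$. Hence
$$\mathrm E\log P(A_j)\ge\log R(A_j).\tag{6.6}$$

Next let $t=x'+x''$. The maximum of the density (6.3) is
$$2e^{\gamma(x')+\gamma(x'')-\gamma(t)}\,\frac{\Gamma(t+1)}{\Gamma(t+\frac12)}\le2\sqrt{\frac{2x}\pi}.$$
Here we used Lemma 8.2 and the log-convexity bound $\Gamma(t+1)\le\sqrt{t+\frac12}\,\Gamma(t+\frac12)$. It follows that
$$h(\phi_j)\ge\frac12\log\frac{\pi\delta_j}{4R(A_j)}.$$
When this and (6.6) are inserted in (6.4), the terms $R(A_j)$ cancel, leaving
$$D_p(\Pi^\delta)\le\log Z_p-\frac12\sum_{j\le p}\log\frac{\pi\delta_j}4.\tag{6.7}$$
Lemma 6.1 now gives (b). □

## 7. Appendix B: Proofs of Theorems 3.4 and 3.5

### 7.1. Proof of Theorem 3.4

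Let $\beta_j$ be the law (2.1), and put $\Lambda_j=\sum_{p\ge j}\lambda_p$. For $A=A_j'$ or $A_j''$,
$$\frac1{\Lambda_j}\sum_{p\ge j}\lambda_pN_p(A)=1+\sum_{i:A_i\subseteq A}\frac{\Lambda_i}{\Lambda_j}=1+\frac{R(A)}{\delta_j}.$$
So the parameters of $\beta_j$ are weighted averages of those of the laws $\beta_{jp}$ in (6.2).

For any law $\mu$ of $V_j$, (6.3) gives
$$D(\mu\|\beta_{jp})=-h(\phi_j)-\{N_p(A_j')-1\}\mathrm E\log\sin\phi_j-\{N_p(A_j'')-1\}\mathrm E\log\cos\phi_j+c_{jp},$$
with $0\cdot\infty=0$. The first three terms are bounded below, and $c_{jp}=O(p)$ does not depend on $\mu$. Summing shows that $\sum_{p\ge j}\lambda_pD(\mu\|\beta_{jp})$ equals $\Lambda_jD(\mu\|\beta_j)$ plus a finite constant. Taking $\mu=\beta_j$ identifies the constant, and so
$$\sum_{p\ge j}\lambda_pD(\mu\|\beta_{jp})=\sum_{p\ge j}\lambda_p\{D(\mu\|\beta_j)+D(\beta_j\|\beta_{jp})\}.$$

Let $\mu_j$ be the marginal laws of the $V_j$ under $\Pi$. For any product law,
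$$D(\Pi_p\|\otimes_jq_j)=D(\Pi_p\|\otimes_j\mu_j)+\sum_{j\le p}D(\mu_j\|q_j).$$
Apply this to $J_p$ and to $\Pi^\delta_p$, and rearrange the nonnegative terms. We obtain
$$\sum_p\lambda_pD_p(\Pi)=\sum_p\lambda_pD_p(\Pi^\delta)+\sum_p\lambda_pD(\Pi_p\|\Pi_p^\delta).\tag{7.1}$$

By (6.7), weights proportional to $1/\{j\log^2(j+1)\}$ give a prior with $D_p=O(p\log\log(p+2))$. For that prior, the left side of (7.1) is finite. Hence $\sum_p\lambda_pD_p(\Pi^\delta)<\infty$.

Finally, Lemma 6.1 gives $\sum_p\lambda_pL_{n,p}(\Pi)\to\sum_p\lambda_pD_p(\Pi)$ for every $\Pi$. This follows by dominated convergence when the limit is finite, and by Fatou's lemma otherwise. Subtracting the same statement for $\Pi^\delta$ and using (7.1) proves the theorem. □

### 7.2. Proof of Theorem 3.5

Put $b=2a-1$. The angle of a Beta$(a,a)$ variable has density $q_b(\phi)=\sin^b(2\phi)/z(b)$. Its normalizing constant, the mean $s$ of $-\log\sin2\phi$, and its entropy $\eta$ are
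$$z(b)=\frac{\sqrt\pi\,\Gamma(a)}{2\Gamma(a+\frac12)},\qquad s=\frac{\Psi(a+\frac12)-\Psi(a)}2,\qquad\eta=\log z(b)+bs.\tag{7.2}$$
The map $b\mapsto s$ is a smooth decreasing bijection from $(-1,\infty)$ onto $(0,\infty)$. As a function of $s$, the entropy satisfies $\eta'(s)=b$. As $a\to\infty$, we have $s=1/(4a)+O(a^{-2})$ and $\eta=-\frac12\log a+O(1)$. As $a\to0$, we have $-\eta\sim s\sim1/(2a)$.

*Step 1: Reduction to Pólya trees.* For any $\Pi$, let $s_l$ be the average of $-\mathrm E\log\sin2\phi_j$ over the splits at level $l$. For $i<l$, each half of a level $i$ split contains $2^{l-1-i}$ of the cells split at level $l$. Since $V(1-V)=\frac14\sin^22\phi$,
$$\sum_{j\text{ at level }l}\mathrm E\log P(A_j)=-2^{l-1}\sum_{i<l}(s_i+\log2).$$
For $p=2^k-1$, formula (6.4) becomes
$$D_p(\Pi)=\zeta_k-h(\phi_1,\dots,\phi_p)+\sum_{l\le k}2^{l-2}\sum_{i<l}s_i,\tag{7.3}$$
where $\zeta_k=\log Z_p+\{2^{k-1}(k-2)+1\}\log2=O(p)$. In particular,
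$$D_p(\mathrm{PT}(a))=\zeta_k-\sum_{l\le k}2^{l-1}y_l,\qquad y_l=\eta(s_l)-\frac12\sum_{i<l}s_i.\tag{7.4}$$

By (7.3), the levels at which $\Pi$ has finite loss form an initial segment. At these levels each angle has finite entropy. Gibbs' inequality against $q_{-1/2}$ then shows that $s_l$ is finite, and clearly $s_l>0$. Choose $a_l$ to match $s_l$ at these levels, and put $a_l=\frac12$ at any others.

All losses of this $\mathrm{PT}(a)$ are finite. Wherever the loss of $\Pi$ is finite, the matching of the $s_l$ gives
$$D_p(\Pi)-D_p(\mathrm{PT}(a))=D(\Pi_p\|\mathrm{PT}(a)_p).$$
So every coherent prior either equals some $\mathrm{PT}(a)$ or is dominated by one.

*Step 2: Necessity of (3.3).* We perturb $(s_l)$ in (7.4).

If $b_l<0$, a small decrease in $s_l$ increases every $y_i$ with $i\ge l$. So admissibility requires $a_l\ge\frac12$ for all $l$.

Given this, suppose $a_l>2a_{l+1}$, that is, $b_l>2b_{l+1}+1$. Replace $(s_l,s_{l+1})$ by $(s_l+t,s_{l+1}-t)$. Only $y_l$ and $y_{l+1}$ change. The derivatives of $y_l$ and $y_l+2y_{l+1}$ at $t=0$ are $b_l$ and $b_l-2b_{l+1}-1$. Both are positive, so a small $t>0$ gives a dominating prior.

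If $\sum_l1/a_l<\infty$, then $\sum_ls_l<\infty$. Double every $s_l$ with $l\ge m$. For $l\ge m$, this changes $y_l$ by
$$\eta(2s_l)-\eta(s_l)-\frac12\sum_{m\le i<l}s_i.$$
Since $\eta'(s)\sim1/(2s)$ as $s\to0$, the first difference tends to $\frac12\log2$. For large $m$, all these changes are positive, and the new prior dominates.

*Step 3: Sufficiency of (3.3).* We use a limiting Bayes argument of the kind introduced by Blyth (1951). Suppose $a$ satisfies (3.3) and $\mathrm{PT}(a)$ is dominated. By Step 1, it is dominated by some $\mathrm{PT}(\tilde a)$. Let $l_0$ be the first index with $\tilde a_{l_0}\ne a_{l_0}$. For $l\ge l_0$, define
$$T_{l_0}=1,\qquad w_l=\frac{T_l}{1+2b_l},\qquad T_{l+1}=T_l-w_l=2b_lw_l .$$
The conditions (3.3) imply that $w_l\ge0$, $w_{l+1}\le2w_l$ and $T_l\to0$.

By domination, $\sum_{l=l_0}^k2^l(\tilde y_l-y_l)\ge0$ for all $k\ge l_0$. The weights $2^{-l}w_l$ are nonnegative and nonincreasing, so summation by parts gives
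$$\sum_{l=l_0}^mw_l(\tilde y_l-y_l)\ge0\quad\text{for all }m\ge l_0.\tag{7.5}$$

Fix $m$ with $w_m>0$. For $l_0\le l\le m$, put $c_l=(T_{l+1}-T_{m+1})/(2w_l)$, which lies in $[0,b_l]$. Interchanging the sums in (7.5) turns its left side into
$$\sum_{l=l_0}^mw_l\{\eta(\tilde s_l)-\eta(s_l)-c_l(\tilde s_l-s_l)\}=\sum_{l=l_0}^mw_l\{D(q_{b_l}\|q_{c_l})-D(q_{\tilde b_l}\|q_{c_l})\}.$$

For $c\le b$, we have $q_b/q_c\le z(c)/z(b)$. This is at most $(1+b)/(1+c)$, because $(1+b)z(b)=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+\frac12)$ is increasing. Also,
$$\frac{1+b_l}{1+c_l}=1+\frac{T_{m+1}}{2w_l+T_{l+1}-T_{m+1}}\le1+\frac{T_{m+1}}{T_l-T_{m+1}}.$$
Therefore
$$w_{l_0}D(q_{\tilde b_{l_0}}\|q_{c_{l_0}})\le\sum_{l=l_0}^m(T_l-T_{l+1})\log\Big(1+\frac{T_{m+1}}{T_l-T_{m+1}}\Big)\le\int_0^1\log\Big(1+\frac{T_{m+1}}t\Big)dt.$$

If all the $w_l$ are positive, let $m\to\infty$. The integral tends to zero and $c_{l_0}\to b_{l_0}$. Otherwise, take the last $m$ with $w_m>0$. Then $T_{m+1}=0$ and $c_{l_0}=b_{l_0}$. In either case $D(q_{\tilde b_{l_0}}\|q_{b_{l_0}})=0$, contradicting the choice of $l_0$.

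*Step 4: Singular continuity.* Let the following sums run over dyadic intervals of length $2^{-k}$. Since $a_l\ge\frac12$,
$$\mathrm E\sum_AP(A)^2=\prod_{l\le k}\frac{a_l+1}{2a_l+1}\le(3/4)^k.$$
So the largest cell probability tends to zero almost surely, and $P$ extends to a nonatomic Borel measure.

Let $f$ be the density of its absolutely continuous part. Note that
$$\frac{\sqrt V+\sqrt{1-V}}{\sqrt2}=\cos(\phi-\pi/4)\le1-\frac{(V-\frac12)^2}3.$$
The Cauchy–Schwarz inequality and independence give
$$\mathrm E\int\sqrt f\le\mathrm E\sum_A\sqrt{2^{-k}P(A)}\le\prod_{l\le k}\Big\{1-\frac1{12(2a_l+1)}\Big\}\to0.$$
Hence, almost surely, $f=0$ almost everywhere. □

## 8. Appendix C: Useful lemmas

The first two lemmas are standard.

**Lemma 8.1.** *(A) For every law $Q$ of the data,*
$$\int D(P_\theta^n\|Q)\,\Pi(d\theta)=I(\Pi)+D(Q_\Pi\|Q).$$
*(B) For any mixing distributions $G$ and $H$,*
$$D\Big(P\,\Big\|\int Q_\xi\,G(d\xi)\Big)\le D(H\|G)+\int D(P\|Q_\xi)\,H(d\xi).$$

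*Proof.* Part (A) is the chain rule. The right side of (B) is the relative entropy between $H(d\xi)P(dx)$ and $G(d\xi)Q_\xi(dx)$. Marginalizing cannot increase it. □

**Lemma 8.2.** *For $x>0$, we have $\Psi'(x+\frac12)<1/x$, and $g(x)=\Psi(x+\frac12)-\log x$ is positive and decreasing. The function*
$$\gamma(x)=x\log x-x-\log\Gamma(x+\tfrac12)$$
*decreases on $[0,\infty)$ from $-\frac12\log\pi$ to $-\frac12\log2\pi$.*

*Proof.* By convexity, $\Psi'(x+\frac12)=\sum_{i\ge0}(x+i+\frac12)^{-2}<\int_x^\infty t^{-2}dt$. So $g$ decreases, and its limit is zero. Finally, $\gamma'=-g$, and Stirling's formula gives the limit of $\gamma$. □

**Lemma 8.3.** *Let $B_\phi$ be the Bernoulli$(\sin^2\phi)$ law. Given an integer $m\ge0$, $t\ge1$ and $\bar\phi\in[0,\pi/2]$, there is a law $Q$ on $\{0,1\}^m$ such that, for all $\phi\in[0,\pi/2]$,*
$$D(B_\phi^m\|Q)\le\tfrac12\log t+\log\{1+m(\phi-\bar\phi)^2/t\}+1+\log6\pi.$$

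*Proof.* We may assume $m\ge1$. Let $G$ be the Cauchy law on $\mathbb R$ with center $\bar\phi$ and scale $\sqrt{t/m}$, and put $Q=\int B_\xi^m\,G(d\xi)$. By symmetry, assume $\phi\le\pi/4$. Let $K=(\phi,\phi+1/(3\sqrt m)]$.

For $\xi\in K$, either $\xi\le\pi/4$ and $\sin(\xi+\phi)\le\sin2\xi$, or $\pi/2<2\xi<3\pi/4$ and $\sin2\xi\ge2^{-1/2}$. In both cases the chi-square bound gives
$$D(B_\phi\|B_\xi)\le\frac{4\sin^2(\xi-\phi)\sin^2(\xi+\phi)}{\sin^22\xi}\le8(\xi-\phi)^2\le\frac1m.$$
On $K$ we also have $1+m(\xi-\bar\phi)^2/t\le2\{1+m(\phi-\bar\phi)^2/t\}$. Hence
$$1/G(K)\le6\pi\sqrt t\,\{1+m(\phi-\bar\phi)^2/t\}.$$
Apply Lemma 8.1(B) with $H=G(\cdot\mid K)$. □
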